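# Multi-resolution error control by resampling: a complete class of generalizations of maxT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hemerik (2025) extends maxT to multi-resolution control of the false discovery exceedance (FDX). In effect, his method gives each transformation of the data a mark of 0 or 1, based on its rejection counts, and averages the marks. This paper determines what else can be averaged. We allow any monotone score in $[0,1]$ of the path of resampled counts, and a general monotone loss. A score turns out to be valid if and only if it dominates a member of an explicit family, indexed by nondecreasing integer functions. Validity for the final rejection set at one level already implies validity at all levels, simultaneously over all stricter thresholds. For the false discovery rate (FDR) we find all unimprovable scores. They control the expected maximum of the false discovery proportion in finite samples, under any dependence among the null statistics, and they retain every rejection of single-step maxT. Finally, we show that Hemerik's conditional invariance assumption cannot be dropped. Without it, maxT is the only valid score for the FDR or FDX, and his method can fail with probability one.

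*keywords:* Complete class; False discovery exceedance; False discovery rate; MaxT; Permutation; Simultaneous inference

## 1 Introduction

Most error rates in multiple testing are expected losses that depend on the numbers of false and true discoveries. The FDR is the mean of the false discovery proportion (FDP) (Benjamini and Hochberg, 1995), and the FDX is the probability that the FDP exceeds a given $\gamma$. Taking $\gamma=0$ gives the familywise error rate (FWER). The maxT method (Westfall and Young, 1993) controls the FWER while learning the dependence among the test statistics from permutations.

Hemerik (2025) found an extension of maxT to $\gamma>0$. It can be described as follows. Walk down the list of observed statistics. Mark a transformation of the data as soon as it produces more than $\gamma$ times the observed number of rejections, and stop before more than a fraction $\alpha$ of the transformations is marked. With probability at least $1-\alpha$, the FDP is then at most $\gamma$ during the entire walk. He calls this *multi-resolution* control.

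Thus maxT and its extension both average marks over the transformations. This suggests a question that does not seem to have been asked. *If the marks may take any value in $[0,1]$, exactly which marking rules control which error rates?*

### 1.1 Open challenges

For tail probabilities of the FDP there are several resampling methods (Korn et al., 2004; Romano and Wolf, 2007; Hemerik et al., 2019). Delattre and Roquain (2015) examine the validity of the Romano–Wolf approach. Hemerik (2025) remarks that criteria other than his ratio might also be usable, but does not pursue this.

For the FDR, averaging resampled FDP estimates is an old idea. SAM (Tusher et al., 2001) divides a resampled count $R^*$ by the observed count. Yekutieli and Benjamini (1999) average $R^*/(R^*+\hat s)$, where $\hat s$ estimates the number of true discoveries; the FDR scores below have this form. Ge et al. (2008) give step-down procedures modelled on Westfall–Young, and Romano et al. (2008) obtain asymptotic control with the bootstrap.

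Recent finite-sample results for SAM-type rules assume independent hypotheses. Barber and Samworth (2025) bound the FDR of Benjamini–Hochberg with pooled permutation p-values by $1.93\alpha$. Ignatiadis and Roquain (2026) extend this to general groups and learned statistics, and give a modification with level $\alpha$.

There are also abstract descriptions of all valid procedures, through closed testing (Goeman et al., 2021) and e-closure (Xu et al., 2025). The latter covers the expected maximum of the FDP over several rejection sets. These principles do not directly tell us whether a given resampling rule is valid. To our knowledge, no explicit necessary and sufficient condition for this has been available.

### 1.2 Contributions of this paper

The main result, Theorem 4.1, gives such a condition. Every valid rule contains a *fence*, which limits the number of false discoveries in terms of the number of true ones. The rule must give the maximal mark to a transformation that crosses the fence. It must also estimate the number of true discoveries as if the observed data lay on the fence. These two requirements are also sufficient. This has several consequences.

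- Within this class, multi-resolution control is exactly free: every rule that is valid in the ordinary sense has it.
- The unimprovable FDR rules can be listed. They are valid under any dependence among the null statistics, and some of them asymptotically match Benjamini–Hochberg under weak dependence.
- The SAM ratio becomes valid when multiplied by 2, and no smaller factor works.
- Hemerik's single-step rule is unimprovable in the class, apart from a rounding.

We also show that two features of his construction are essential. If marks are recomputed at every step, as in Romano–Wolf, FDR control fails (Theorem 5.1). If conditional invariance is dropped, only maxT remains (Theorem 5.2). The latter refutes the possibility, raised by Hemerik (2025, Section 2.1), that this assumption is unnecessary.

The sufficiency proof develops two known ideas: comparison with an oracle threshold (Hemerik, 2025) and attention to the first crossing of an FDP bound (Lehmann and Romano, 2005). The converse uses a new least favourable configuration. Its aim is similar to that of the optimality theorem for Holm's method by Gordon and Salzman (2008).

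Section 2 gives the setting. Section 3 defines the fence procedures and Section 4 shows that they form a complete class. Section 5 contains the two negative results and Section 6 concerns power. All proofs are in the Supplementary Material.

## 2 Setting and notation

We observe data $X$ and test hypotheses $\mathcal H_1,\dots,\mathcal H_m$ with real statistics $T_1(X),\dots,T_m(X)$. The true and false hypotheses have index sets $\mathcal N$ and $\mathcal F$. We write $\mathbb N=\{0,1,\dots\}$ and $0/0=0$, and take $\alpha\in(0,1)$.

### 2.1 Invariance assumptions

Let $\mathcal G$ be a finite group of $d$ transformations of the sample space, with identity $id$. Put $Y_g=(T_i(gX))_{i\in\mathcal N}$ and $Z=(T_i(X))_{i\in\mathcal F}$.

**Assumption 2.1.** For every $h\in\mathcal G$, $(Y_{gh})_{g\in\mathcal G}$ has the same distribution as $(Y_g)_{g\in\mathcal G}$.

**Assumption 2.2.** For every $h\in\mathcal G$, $(Z,(Y_{gh})_{g\in\mathcal G})$ has the same distribution as $(Z,(Y_g)_{g\in\mathcal G})$.

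These are the equally numbered assumptions of Hemerik (2025). The second follows from the first if the data for the true hypotheses are independent of those for the false ones. We do not need his continuity assumption, so ties are allowed.

Our counterexamples are *sign-flip models*. Here $X$ is an $n\times m$ matrix with entries $X_{ki}=\delta_i+E_{ki}$. The rows of $E$ are independent, and each row has the same distribution as its negative. The hypothesis $\mathcal H_i$ is $\delta_i=0$, the statistic $T_i$ is the $i$-th column sum, and $\mathcal G=\{-1,1\}^n$ flips the signs of rows. Assumption 2.1 always holds in such a model.

### 2.2 Rejection sets and losses

Let $R(t,x)=|\{i:T_i(x)\ge t\}|$. Let $V(t,x)$ and $S(t,x)$ be the corresponding counts over $\mathcal N$ and $\mathcal F$. We omit $x$ when $x=X$.

A *loss* is a function $\lambda:\mathbb N^2\to[0,1]$ such that $\lambda(v,s)$ is nondecreasing in $v$ and nonincreasing in $s$, with $\lambda(0,s)=0$ and $\lim_{v\to\infty}\lambda(v,s)=1$. The FDR loss is $v/(v+s)$. For $\gamma\in[0,1)$, the FDX loss is $\mathbf 1\{v>\gamma(v+s)\}$. The $k$-FWER and the higher moments of the FDP are covered too.

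A threshold $q$ provides *multi-resolution control* of $\lambda$ if
$$
\mathbb E\Big[\sup_{t\ge q}\lambda\big(V(t),S(t)\big)\Big]\le\alpha, \tag{1}
$$
where the supremum is 0 if $q=\infty$. For the FDR loss, (1) allows the user to choose any stricter threshold after seeing the data without losing FDR control.

### 2.3 Score procedures

Sort the observed statistics as $T_{(1)}\ge\dots\ge T_{(m)}$ and let
$$
A_g(j)=R(T_{(j)},gX).
$$
A *path* is a bounded nondecreasing sequence $a=(a_1,a_2,\dots)$ in $\mathbb N$. The path of $g$ up to rank $k$ is
$$
A_g^k=\big(A_g(1),\dots,A_g(k),A_g(k),A_g(k),\dots\big).
$$
A *score* is a map $\Psi$ from paths to $[0,1]$ that vanishes at the zero path and is nondecreasing in the coordinatewise order. It defines adjusted p-values
$$
p_k=\frac1d\sum_{g\in\mathcal G}\Psi(A_g^k),
$$
which are nondecreasing in $k$. Let $K$ be the largest $k$ with $p_k\le\alpha$, or 0 if there is none. The procedure rejects the hypotheses with $T_i(X)\ge q:=T_{(K)}$, where $T_{(0)}=\infty$.

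We call $\Psi$ *valid* for $\lambda$ if (1) holds for every $\alpha$ and every model satisfying Assumption 2.2. A smaller score gives at least as many rejections. A valid score is *minimal* if no other valid score lies below it.

**Example 2.1.** Single-step maxT has the score $\mathbf 1\{a\ne0\}$. Hemerik's single-step method rejects the statistics that exceed the $(1-\alpha)$-quantile of the values
$$
s_g=\sup\{t:R(t,gX)>\gamma\,(R(t,X)\vee1)\}.
$$
In the absence of ties, $s_g\ge T_{(k)}$ holds exactly when $A_g(j)>\gamma(j-1)$ for some $j\le k$. His method therefore has the score
$$
\Psi^{H}(a)=\mathbf 1\{a_j>\gamma(j-1)\text{ for some }j\}.
$$

**Remark 2.1.** The maxT score is the largest score, so every score procedure retains the rejections of single-step maxT. The bound $\Psi\le1$ is needed for this. If $\Psi(a)>1$, let $\lfloor\alpha d\rfloor$ transformations, including $id$, each have $\max_j a_j$ statistics tied at the overall maximum. For large $d$, maxT then rejects while $p_1>\alpha$.

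## 3 Fence procedures

The loss of a resampled dataset depends on the unknown number of true discoveries. Estimating this number by the observed number of rejections is dangerous, since many false discoveries would then make every resampled loss look small.

The following construction removes this feedback. A *fence* is a nondecreasing function $b:\mathbb N\to\mathbb N\cup\{\infty\}$. Define
$$
\hat s(r)=\min\{s\in\mathbb N:s+b(s)\ge r\},\qquad
\lambda_b(v,s)=\begin{cases}\lambda(v,s)&\text{if }v\le b(s),\\ 1&\text{if }v>b(s).\end{cases}
$$
Note that $\lambda_b$ is again a loss and that $\hat s(r)\le r$. The *fence score* is
$$
\Psi_b(a)=\sup_{j\ge1}\lambda_b\big(a_j,\hat s(j-1)\big).
$$
For $a=A_g^k$ only the terms $j\le k$ matter. All adjusted p-values can thus be computed in time $O(dm\log m)$.

The idea is as follows. As long as $V\le b(S)$, the $r$ rejections made so far contain at least $\hat s(r)$ true discoveries, so the estimate is conservative. After the observed data cross the fence, the estimate may be badly wrong. However, $\lambda_b$ has then already reached its maximum, so continuing costs nothing more.

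**Theorem 3.1.** *Suppose Assumption 2.2 holds. For every loss $\lambda$, fence $b$ and score $\Psi\ge\Psi_b$,*
$$
\mathbb E\Big[\sup_{t\ge q}\lambda_b\big(V(t),S(t)\big)\Big]\le\alpha .
$$
*In particular, (1) holds, and $\mathbb P\{V(t)\le b(S(t))\text{ for all }t\ge q\}\ge1-\alpha$.*

**Example 3.1 (multi-resolution FDR control).** For $\gamma\in(0,1)$ take $b_\gamma(s)=\lfloor\gamma s/(1-\gamma)\rfloor$. Then $\hat s(r)=\lceil(1-\gamma)r\rceil$, and crossing the fence means that the FDP exceeds $\gamma$. Put
$$
Q_g(k)=\max_{j\le k}\frac{A_g(j)}{A_g(j)+\lceil(1-\gamma)(j-1)\rceil}.
$$
For the FDR loss, $p_k$ is the average of the $Q_g(k)$ after all values above $\gamma$ have been rounded up to 1. The resulting threshold satisfies both
$$
\mathbb E\Big[\sup_{t\ge q}FDP(t)\Big]\le\alpha
\qquad\text{and}\qquad
\mathbb P\Big\{\sup_{t\ge q}FDP(t)>\gamma\Big\}\le\alpha .
$$
For the FDX loss, the same fence gives the marks $\mathbf 1\{Q_g(k)>\gamma\}$. Removing the ceiling turns these into the marks of $\Psi^H$, and can only increase them. Theorem 3.1 therefore includes Theorem 3.1 of Hemerik (2025).

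**Remark 3.1.** FDX control at $(\gamma,\alpha')$ implies FDR control at level $\gamma+(1-\gamma)\alpha'$; see van der Laan et al. (2004) for this type of conversion. The FDR score of Example 3.1 is at most $\gamma+(1-\gamma)\Psi^H$. It thus rejects at least as much as the converted single-step FDX method, while also retaining the maxT rejections at the full level.

**Remark 3.2.** Theorem 3.1 remains true if $\mathcal G$ is replaced by $id$ together with independent uniform draws from $\mathcal G$, as in Hemerik and Goeman (2018).

It also has a sequential version along the lines of Hemerik (2025, Section 4). At rank $k$, omit $\hat s(k-1)$ of the top $k-1$ hypotheses from the counts $A_g(j)$, and maximize $p_k$ over the choice of omitted hypotheses. Stop before the first rank at which this maximum exceeds $\alpha$. For $b\equiv0$ this is sequential maxT.

## 4 The complete class

A general score may depend on the whole path in a complicated way. Nevertheless, its validity is determined by its values on paths with a single jump. Write
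$$
\psi(v,r)=\Psi(\underbrace{0,\dots,0}_{r},v,v,\dots),\qquad
b_\Psi(s)=\min\{c\in\mathbb N:\psi(c+1,s+c)=1\},
$$
with $\min\emptyset=\infty$. The function $\psi$ is nondecreasing in $v$ and nonincreasing in $r$, so $b_\Psi$ is a fence.

To see why $b_\Psi$ matters, consider datasets that begin with $s$ true discoveries followed by $0,1,\dots,c$ false ones. If $c\le b_\Psi(s)$, then each of them, when observed, gives the next one a mark below 1. This lets all of them continue into a region where their loss is almost 1. If the last dataset also underestimates the loss of some further dataset, the total expected loss can exceed $\alpha$.

**Theorem 4.1.** *For a loss $\lambda$ and a score $\Psi$, the following are equivalent.*

1. *$\Psi$ is valid for $\lambda$.*
2. *There is an $\alpha\in(0,1)$ at which $\mathbb E\,\lambda(V(q),S(q))\le\alpha$ in every sign-flip model whose columns in $\mathcal N$ are independent of those in $\mathcal F$.*
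3. *$\psi(v,s+c)\ge\lambda(v,s)$ for all $v,s,c\in\mathbb N$ with $c\le b_\Psi(s)$.*
4. *$\Psi\ge\Psi_b$ for some fence $b$.*

*When these hold, one may take $b=b_\Psi$ in condition 4.*

Condition 2 involves one level and only the final rejection set. Hence nothing is gained by tailoring the score to $\alpha$ or by giving up simultaneity. Note also that the running maximum in $\Psi_b$ was not built into the definition of a score. The theorem forces it.

**Corollary 4.2.** *For the FDR loss, the minimal scores are exactly the $\Psi_b$ with $b(0)=0$ and $b\not\equiv0$. These scores are distinct, and every valid score lies above one of them. For the FDX loss with $\gamma\in(0,1)$, the score $\Psi_{b_\gamma}$ is minimal.*

In particular, there is no best FDR score. A low fence credits more true discoveries but is crossed more often. The next result quantifies this: a valid FDR rule that resembles SAM must also satisfy an exceedance bound.

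**Corollary 4.3.** *Suppose $\Psi$ is valid for the FDR loss and $\psi(1,r)\le\kappa/(r+1)$ for all $r$. Then, under Assumption 2.2,*
$$
\mathbb P\{V(t)\le(\kappa-1)(S(t)+1)\text{ for all }t\ge q\}\ge1-\alpha .
$$
*The score $\sup_j\min(1,\kappa a_j/j)$, with $\kappa>0$, is valid for the FDR loss if and only if $\kappa\ge2$.*

## 5 Two essential ingredients

### 5.1 Keeping the marks

In a score procedure, the mark of a transformation never decreases along the list. The Romano–Wolf approach instead starts afresh at each rank. It rejects the top $K'$ hypotheses, where $K'$ is the largest $k$ such that
$$
\bar\psi_j:=\frac1d\sum_{g\in\mathcal G}\psi\big(A_g(j),j-1\big)\le\alpha\quad\text{for all }j\le k. \tag{2}
$$
With $\psi(v,r)=\mathbf 1\{v>\gamma(r+1)\}$, this is the step-down FDX method based on single-step $k$-FWER critical values.

For the FDR this approach is not available. Call $\psi$ *vanishing* if $\lim_{r\to\infty}\psi(v,r)=0$ for every $v$. This says that a fixed number of errors becomes negligible among many discoveries.

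**Theorem 5.1.** *Let $\psi:\mathbb N^2\to[0,1]$ be nondecreasing in $v$, nonincreasing in $r$ and vanishing, with $\psi(0,r)=0$. For every $\alpha<1/2$, procedure (2) has FDR above $\alpha$ in some sign-flip model satisfying Assumption 2.2.*

### 5.2 Conditional invariance

Hemerik (2025) found no simulation setting in which Assumption 2.1 was insufficient. In the worst case, however, it does not allow a score to credit even one true discovery.

**Theorem 5.2.** *Let $\lambda$ be a loss, $\Psi$ a score and $\alpha\in(0,1)$.*

*(a) Inequality (1) holds in all models satisfying Assumption 2.1 if and only if $\Psi(a)\ge\lambda(\max_j a_j,0)$ for all paths $a$. If this fails, then $\mathbb E\,\lambda(V(q),S(q))>\alpha$ in some sign-flip model. For the FDR and FDX losses, only the maxT score qualifies.*

*(b) If $\psi$ is vanishing, then for every $\varepsilon\in(0,1)$ there is a sign-flip model without ties in which $\lambda(V(q),S(q))\ge1-\varepsilon$ almost surely. In particular, for every $\gamma\in(0,1)$, Hemerik's single-step method can have $\mathbb P\{FDP(q)>\gamma\}=1$.*

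## 6 Power

Under strong dependence, fence procedures inherit the power of maxT. The next result shows that in a standard weakly dependent model, a suitable fence loses nothing asymptotically against Benjamini–Hochberg. The factor 2 of Corollary 4.3 is therefore due to the shape of the SAM ratio and can be avoided.

Let $X$ have $n$ i.i.d. $N(n^{-1/2}\vartheta,\Sigma)$ rows, where $\vartheta_i=0$ on $\mathcal N$ and $\vartheta_i=\theta$ on $\mathcal F$, for a fixed $\theta>0$. Let $\Sigma$ be a block diagonal correlation matrix with blocks of size at most a constant $C$. Use $T_i=n^{-1/2}\sum_kX_{ki}$ and sign-flipping, and suppose $|\mathcal F|/m\to\pi\in(0,1)$. With $\bar\Phi$ the standard normal survival function, put
$$
F(t)=(1-\pi)\bar\Phi(t)+\pi\bar\Phi(t-\theta),\qquad \varrho(y)=\bar\Phi(F^{-1}(y))/y .
$$
The function $\varrho$ increases continuously and strictly from 0 to 1 on $(0,1]$. Let $y_0$ solve $\varrho(y_0)=\alpha$.

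**Proposition 6.1.** *Use the FDR fence score with $b(s)/s\to\alpha/(1-\alpha)$, for instance Example 3.1 with $\gamma=\alpha$. As $n,m\to\infty$, $K/m\to y_0$ in probability. The fraction rejected by Benjamini–Hochberg with exact p-values has the same limit.*

For independent statistics, the last statement is due to Genovese and Wasserman (2002).

## 7 Discussion

In Hemerik's method, $\gamma$ has two roles. It defines the error rate, and it limits how far false discoveries can inflate the observed count. Theorem 4.1 separates these roles. The first can be played by any loss and the second by any fence, and every valid score needs a fence.

The optimality statements concern averages of a fixed score of the count paths. They do not cover rules that use the identities of the hypotheses, such as sequential methods, or rules whose score depends on $m$ or $d$. The counterexamples use many strongly dependent hypotheses, so they do not contradict good behaviour in ordinary simulations. We have not studied finite-sample power numerically, and the best fence for a given application remains to be determined. It would also be useful to find conditions between Assumptions 2.1 and 2.2 under which fence procedures stay valid.

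## A Overview of the Supplementary Material

Section B constructs the sign-flip models used in all counterexamples. Section C proves the results in the order in which they were stated.

## B Sign-flip models with prescribed statistics

A *design* consists of finitely many *types* and a finite ordered list of *blocks*. Each type has a positive dyadic rational *mass*, and the masses sum to at most 1. Each block has one of three forms:

- "$v$ nulls for type $\tau$";
- "$s$ signals";
- "$s$ signals if type $\tau$ is observed".

**Lemma B.1.** *Fix a design and a sufficiently large $n$. Give the blocks strictly decreasing values in $(n,n+\frac12)$. There is a sign-flip model, with a random assignment of types to elements of $\mathcal G$, such that the following hold.*

1. *The fraction of $g\in\mathcal G$ with type $\tau$ equals the mass of $\tau$. So does the probability that $id$ has type $\tau$, in which case we say that $\tau$ is observed.*
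2. *Each block "$v$ nulls for type $\tau$" gives every $g$ of type $\tau$ exactly $v$ statistics $T_i(gX)$, $i\in\mathcal N$, at the value of the block.*
3. *Each block of $s$ signals whose condition, if any, is met gives exactly $s$ statistics $T_i(X)$, $i\in\mathcal F$, at the value of the block.*
4. *All other statistics $T_i(gX)$ are below $n$.*

*If there are no conditional signal blocks, then the signals in item 3 are the only false hypotheses, and their columns are independent of the columns in $\mathcal N$.*

*Proof.* Label the vectors $h\in\{-1,1\}^n$ with types in the required proportions, leaving any remaining vectors unlabelled. Let $\epsilon$ be uniform on $\{-1,1\}^n$. Give $g$ the label of $g\epsilon$, where products are coordinatewise. This gives item 1.

For a block with value $y$, include the following columns in $X$, according to its form:

- $v$ copies of $\frac yn\,\epsilon h$ for every $h$ labelled $\tau$;
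- $s$ copies of the constant column $\frac yn\mathbf 1$;
- $s$ copies of $\frac y{2n}(\mathbf 1+\epsilon h)$ for every $h$ labelled $\tau$.

The error in row $k$ is $\epsilon_k$ times a fixed vector, so this is a sign-flip model. Under $g$, the three kinds of column have sums
$$
\tfrac yn\langle g\epsilon,h\rangle,\qquad \tfrac yn\langle g,\mathbf 1\rangle,\qquad \tfrac y{2n}\big(\langle g,\mathbf 1\rangle+\langle g\epsilon,h\rangle\big).
$$
Each sum equals $y$ when all its inner products equal $n$. Otherwise it is at most $y(n-1)/n<n$. This gives items 2–4. The last statement holds because columns of the second kind are deterministic. ∎

**Remark B.1.** Adding sufficiently small independent symmetric uniform noise to the entries removes all ties and keeps the blocks separated. The bounds in Section C do not depend on the order within a block, so they continue to hold.

## C Proofs of results

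### C.1 Proof of Theorem 3.1

*Overview of the proof.* Step 1 defines an oracle threshold with expected loss at most $\alpha$. Step 2 shows that the procedure never has a larger loss than the oracle, although it may reject more.

*Step 1.* Define
$$
L_g(t)=\sup_{u\ge t}\lambda_b\big(V(u,gX),S(u,X)\big),\qquad \bar L(t)=\frac1d\sum_gL_g(t).
$$
These are nonincreasing, left-continuous step functions that vanish for large $t$. Hence $\{t:\bar L(t)\le\alpha\}=(q^*,\infty)$ for some $q^*\in[-\infty,\infty)$. Put $L_g^*=\sup_{t>q^*}L_g(t)$. Letting $t\downarrow q^*$ gives $d^{-1}\sum_gL_g^*\le\alpha$.

The threshold $q^*$ depends only on $Z$ and the multiset $\{Y_g:g\in\mathcal G\}$. Further, $L_g^*$ is a fixed function of $q^*$, $Z$ and $Y_g$. Replacing $(Y_g)_g$ by $(Y_{gh})_g$ leaves $q^*$ unchanged and turns $L^*_{id}$ into $L_h^*$. By Assumption 2.2, all $L_h^*$ therefore have the same distribution. Thus $\mathbb E L^*_{id}\le\alpha$.

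*Step 2.* It remains to show $L_{id}(q)\le L^*_{id}$. This is clear if $q>q^*$ or $L^*_{id}=1$. Suppose instead that $q\le q^*$ and $L^*_{id}<1$. Then $K\ge1$, $q^*$ is finite, and
$$
V(t)\le b(S(t))\quad\text{for all }t>q^*. \tag{3}
$$

Take any $u\ge q^*$ and let $j=1+|\{i:T_i(X)>u\}|$. Since $T_{(K)}=q\le u$, we have $j\le K$. Since $T_{(j)}\le u$, we have $A_g(j)\ge V(u,gX)$ for all $g$. For $t$ slightly larger than $u$, (3) gives
$$
j-1=V(t)+S(t)\le S(t)+b(S(t)).
$$
Hence $\hat s(j-1)\le S(t)\le S(u)$. By monotonicity of $\lambda_b$,
$$
\Psi(A_g^K)\ge\lambda_b\big(A_g(j),\hat s(j-1)\big)\ge\lambda_b\big(V(u,gX),S(u)\big).
$$
Take the supremum over $u\ge q^*$ and average over $g$. This gives $p_K\ge\bar L(q^*)>\alpha$, a contradiction.

The two further claims follow from $\lambda_b\ge\lambda$ and $\lambda_b(v,s)\ge\mathbf 1\{v>b(s)\}$. ∎

*Proof of Remark 3.2.* For random transformations, multiply all of them on the right by an independent uniform $h\in\mathcal G$. This makes them i.i.d. uniform. By Assumption 2.2, it does not change the joint law of $Z$ and the resampled null statistics. The vectors of null statistics are therefore exchangeable given $Z$, which is all that Step 1 uses.

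For the sequential version, apply Step 2 at rank $k=1+|\{i:T_i(X)>q^*\}|\le K$. Every $j$ used there satisfies $j\le k$. By (3), at least $\hat s(k-1)$ of the top $k-1$ hypotheses are false. Omitting that many false hypotheses preserves $A_g(j)\ge V(u,gX)$. The maximized p-value at rank $k$ thus exceeds $\alpha$, again a contradiction. ∎

### C.2 Proof of Theorem 4.1

Theorem 3.1 gives $4\Rightarrow1$, and $1\Rightarrow2$ is immediate. We prove $3\Rightarrow4$ in Step 1 and $2\Rightarrow3$ in Steps 2–4.

*Step 1.* Assume condition 3 and take $b=b_\Psi$. Given $r$, let $s=\hat s(r)$, so that $0\le r-s\le b(s)$. Condition 3 gives $\psi(v,r)\ge\lambda(v,s)$. If $v>b(s)$, then also $\psi(v,r)\ge\psi(b(s)+1,s+b(s))=1$. Thus $\psi(v,r)\ge\lambda_b(v,\hat s(r))$ for all $v$ and $r$.

A path $a$ lies above the path that jumps from 0 to $a_j$ at index $j$. Hence
$$
\Psi(a)\ge\sup_j\psi(a_j,j-1), \tag{4}
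$$
and so $\Psi\ge\Psi_b$.

*Step 2: the design.* Suppose condition 3 fails, and fix any $\alpha\in(0,1)$. There are $v,s,c$ with $c\le b_\Psi(s)$ and
$$
\psi_*:=\psi(v,s+c)<\lambda_*:=\lambda(v,s).
$$
In particular $v\ge1$. Let $\zeta=\max_{0\le i<c}\psi(i+1,s+i)$, with $\zeta=0$ if $c=0$. By the definition of $b_\Psi$, $\zeta<1$.

Choose dyadic $\eta,\mu>0$ such that
$$
(c+1)\mu+\psi_*\eta\le\alpha<(c+1)\mu+\lambda_*\eta,\qquad \eta\le(1-\zeta)\mu,\qquad \eta\le1-\alpha. \tag{5}
$$
This is possible. For each $\eta$, the first condition places $\mu$ in an interval of positive length. That interval approaches $\alpha/(c+1)$ as $\eta\to0$, so the other conditions hold for small $\eta$.

Use types $0,\dots,c$, each of mass $\mu$, and a type $*$ of mass $\eta$. For an integer $M\ge1$, take the following blocks, from high to low:

1. $s$ signals;
2. $i$ nulls for type $i$, for $i=1,\dots,c$ in this order;
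3. $v$ nulls for type $*$;
4. $M$ nulls for type $i$, for $i=0,\dots,c$ in this order.

Lemma B.1 gives a model of the kind considered in condition 2.

*Step 3: the adjusted p-values.* At the ranks considered below, transformations without a type have the zero path. In each case we evaluate the mark of one type other than the observed one, and bound the marks of the remaining types by 1.

- *Type $*$ is observed.* At rank $s+v$, type 0 has the zero path. Hence
$$p_{s+v}\le c\mu+\eta\le(c+1)\mu\le\alpha.$$
- *Type $i<c$ is observed.* The first $i+1$ nulls of type $i+1$ lie between the observed statistics of ranks $s+i$ and $s+i+1$. Its other $M$ nulls lie below the observed statistic of rank $s+i+M$. At that rank, its mark is therefore $\psi(i+1,s+i)\le\zeta$. Hence
$$p_{s+i+M}\le c\mu+\zeta\mu+\eta\le(c+1)\mu\le\alpha.$$
- *Type $c$ is observed.* At rank $s+c+M$, type $*$ has the mark $\psi(v,s+c)$. Hence
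$$p_{s+c+M}\le(c+1)\mu+\psi_*\eta\le\alpha.$$

*Step 4: the expected loss.* There are only $s$ false hypotheses. By Step 3, the procedure rejects at least $v$ true hypotheses when type $*$ is observed, and at least $M$ when one of the types $0,\dots,c$ is observed. Thus
$$
\mathbb E\,\lambda(V(q),S(q))\ge\lambda_*\eta+(c+1)\mu\,\lambda(M,s).
$$
By (5), this exceeds $\alpha$ for large $M$. Since $\alpha$ was arbitrary, condition 2 fails. ∎

### C.3 Proof of Corollary 4.2

Let $b$ be one of the fences in the statement, with corresponding $\hat s$. For both losses, $\lambda_b(v,s)<1$ whenever $v\le b(s)$. Suppose $\Psi\le\Psi_b$ is valid. Then $\psi(v,r)\le\lambda_b(v,\hat s(r))$.

We first show $b_\Psi\ge b$. Let $c<b(s)$ and put $s'=\hat s(s+c)\le s$. If $s'=s$, then $c+1\le b(s')$. If $s'<s$, then $b(s')\ge s+c-s'\ge c+1$ as well. In both cases $\psi(c+1,s+c)\le\lambda_b(c+1,s')<1$, as required.

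For the FDX loss, condition 3 of Theorem 4.1 now gives $\psi(v,r)\ge\lambda(v,\hat s(r))$. Since $\lambda_{b_\gamma}=\lambda$, (4) yields $\Psi\ge\Psi_{b_\gamma}$. This proves minimality.

For the FDR loss, suppose $b_\Psi(s)>b(s)$ for some $s$. We may assume $b(s+1)\ge1$; otherwise replace $s$ by the last zero of $b$. Let $r=s+b(s)+1$, so that $\hat s(r)=s+1$. Condition 3 gives
$$
\frac1{s+1}\le\psi(1,r)\le\lambda_b(1,s+1)=\frac1{s+2},
$$
which is impossible. Hence $b_\Psi=b$, and Theorem 4.1 gives $\Psi\ge\Psi_b$. So $\Psi_b$ is minimal. Taking $\Psi=\Psi_b$ shows that the score determines its fence.

Finally, let $\Psi$ be any valid FDR score. Condition 3 gives $\psi(1,0)=1$, so $b_\Psi(0)=0$. If $b_\Psi\not\equiv0$, then $\Psi$ lies above the listed score $\Psi_{b_\Psi}$. If $b_\Psi\equiv0$, then $\Psi$ is the maxT score, which lies above all of them. ∎

### C.4 Proof of Corollary 4.3

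For $c\le b_\Psi(s)$, condition 3 gives $\kappa/(s+c+1)\ge1/(s+1)$. Hence $\kappa\ge1$ and $b_\Psi(s)\le(\kappa-1)(s+1)$. The probability bound follows from Theorem 3.1 with the fence $b_\Psi$.

For the score in the second claim, $\psi(v,r)=\min(1,\kappa v/(r+1))$. Thus $\psi(c+1,s+c)=1$ requires $s\le(\kappa-1)(c+1)$. If the score is valid, taking $c=b_\Psi(s)$ gives
$$
s\le(\kappa-1)\big((\kappa-1)(s+1)+1\big).
$$
Letting $s\to\infty$ shows $\kappa\ge2$.

Conversely, take $b(s)=s$. Then $\lambda_b(v,s)\le v/(s+1)$ and $\hat s(j-1)+1\ge j/2$. Hence $\Psi_b(a)\le\sup_j\min(1,2a_j/j)$, and Theorem 3.1 applies. ∎

### C.5 Proof of Theorem 5.1

We use Lemma B.1. The identity contributes at most $1/d$ to $\bar\psi_j$, and $d$ may be taken arbitrarily large.

*Case 1: $\zeta:=\sup_v\psi(v,s)<1$ for some $s$.* Take one type, of mass $\mu\in(\alpha,1)$ with $\zeta\mu<\alpha$. Use $s$ signals followed by $M$ nulls for this type. When it is observed, $\bar\psi_j\le\zeta\mu+1/d\le\alpha$ for all $j\le s+M$. The FDR is then at least $\mu M/(M+s)$, which exceeds $\alpha$ for large $M$.

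*Case 2: $\sup_v\psi(v,r)=1$ for all $r$.* Choose, in this order,

- $r_1\ge1$ with $\psi(2,r_1-1)\le\alpha/2$;
- $w\ge2$ with $\psi(w,r_1)>2\alpha$;
- $r_2>r_1$ with $\psi(w,r_2)<\alpha$;
- dyadic $\eta\in(0,\frac12-\alpha]$ and $\mu\in(0,\alpha)$ with $\mu+\eta/r_2>\alpha$.

Next choose a dyadic $\beta\le1/2$ with $\beta\psi(w,r_1)>\alpha$ such that
$$
f(r):=\eta\psi(1,r)+\mu\psi(2,r)+\beta\psi(w,r)
$$
differs from $\alpha$ for all $r\le r_2$. Each $r$ excludes at most one $\beta$, because $\psi(w,r)=0$ implies $f(r)=0$. Since $f(r_1)>\alpha>f(r_2)$, there is an $s$ with $r_1\le s+1<r_2$ and
$$
f(s+1)>\alpha>f(s+2).
$$

Take types 1, 2 and 3 with masses $\eta$, $\mu$ and $\beta$. The blocks, from high to low, are: $s$ signals; 1 null for type 1; 2 nulls for type 2; $w$ nulls for type 3; $N$ signals; $M$ nulls for type 2. Choose $N\ge1$ so that $\mu+\psi(w,N)\le\alpha$.

Suppose type 1 is observed. For $j\le s+1$ we have $\bar\psi_j\le\psi(2,s)+1/d\le\alpha$. Rank $s+2$ lies in the second signal block, so $\bar\psi_{s+2}\ge f(s+1)>\alpha$. The procedure stops with an FDP of $1/(s+1)>1/r_2$.

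Suppose type 2 is observed. For $j\le s+2$ we again have $\bar\psi_j\le\psi(2,s)+1/d\le\alpha$. In the second signal block, $\bar\psi_j\le f(s+2)+1/d\le\alpha$ for large $d$. In the last block, $\bar\psi_j\le\mu+\psi(w,N)\le\alpha$. So at least $M$ true hypotheses are rejected.

The FDR is therefore at least $\eta/r_2+\mu M/(M+N+s)$, which exceeds $\alpha$ for large $M$. ∎

### C.6 Proof of Theorem 5.2

*Sufficiency in (a).* Repeat Step 1 of Section C.1 with $L_g(t)=\lambda(V(t,gX),0)$. This does not involve $Z$, so Assumption 2.1 gives $\mathbb E L^*_{id}\le\alpha$. If $K\ge1$, the condition on $\Psi$ gives $\bar L(q)\le p_K\le\alpha$. Thus $q>q^*$ always, and the supremum in (1) is at most $L^*_{id}$.

*An observation.* Suppose the top $v+s$ observed statistics consist of $v$ nulls and $s$ signals, and the next $M$ are nulls. If $K\ge v+s$, then either no further signal is rejected or these $M$ nulls are all rejected. Hence
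$$
\lambda(V(q),S(q))\ge\min\{\lambda(v,s),\lambda(M,|\mathcal F|)\}. \tag{6}
$$
In the designs below, $|\mathcal F|$ does not depend on $M$. The second term therefore tends to 1 as $M\to\infty$.

*Necessity in (a).* If the condition fails, then by (4) there are $v$ and $r$ with $\psi(v,r)<\lambda(v,0)$. Choose dyadic $\eta\in(0,\alpha)$ and $\mu>0$ with $\eta+\mu\le1$ and
$$
\mu+\eta\psi(v,r)\le\alpha<\mu+\eta\lambda(v,0).
$$
Take types $*$ and 1 with masses $\eta$ and $\mu$. The blocks are: $r$ signals if type 1 is observed; $v$ nulls for type $*$; $M$ nulls for type 1; $M$ nulls for type $*$.

If type $*$ is observed, then $p_v\le\eta\le\alpha$, and (6) applies with $s=0$. If type 1 is observed, then $p_{r+M}\le\mu+\eta\psi(v,r)\le\alpha$, and the loss is at least $\lambda(M,|\mathcal F|)$. The expected loss thus exceeds $\alpha$ for large $M$.

For the FDR and FDX losses, $\lambda(v,0)=\mathbf 1\{v\ge1\}$, which leaves only the maxT score.

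*Part (b).* Take $D$ types of mass $1/D$ each, where $D\ge2/\alpha$ is a power of 2. Put $s_1=0$. Recursively choose $v_l$ with $\lambda(v_l,s_l)\ge1-\varepsilon$, and then $s_{l+1}$ with $\psi(\max_{i\le l}v_i,s_{l+1})\le\alpha/2$. Use the following blocks, each for $l=1,\dots,D$ in this order:

1. $s_l$ signals if type $l$ is observed;
2. $v_l$ nulls for type $l$;
3. $M$ nulls for type $l$.

Suppose type $l$ is observed, and consider rank $s_l+v_l$. Each type $i<l$ has the mark $\psi(v_i,s_l)\le\alpha/2$, and each type $i>l$ has the mark 0. Hence $p_{s_l+v_l}\le\alpha/2+1/D\le\alpha$. By (6), for large $M$ the loss is at least $1-\varepsilon$, whichever type is observed. Remark B.1 removes the ties.

For $\Psi^H$ we have $\psi(v,r)=\mathbf 1\{v>\gamma r\}$, which is vanishing. The FDX loss takes only the values 0 and 1, so it equals 1 almost surely. ∎

### C.7 Proof of Proposition 6.1

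Let $g$ be uniform on $\mathcal G$ and independent of $X$, so that $p_k=\mathbb E[\Psi_b(A_g^k)\mid X]$. Given $g$, the vector $T(gX)$ is $N(\bar g\vartheta,\Sigma)$, where $\bar g=n^{-1}\sum_kg_k\to0$ in probability. Given $g$, every count $R(t,X)$ or $R(t,gX)$ is a sum of independent terms in $[0,C]$. Its variance is therefore at most $C$ times its mean. Note also that $\hat s(r)/r\to1-\alpha$ and $b(\hat s(r))/r\to\alpha$.

*Step 1: ranks of order $m$.* By Chebyshev's inequality and monotonicity, $R(t,X)/m\to F(t)$ and $R(t,gX)/m\to\bar\Phi(t)$, uniformly in $t$ and in probability. For each $x>0$ it follows that
$$
\frac{A_g(j)}j-\varrho(j/m)\to0,\qquad \frac{m\bar\Phi(T_{(j)})}j-\varrho(j/m)\to0, \tag{7}
$$
uniformly over $xm\le j\le m$ and in probability. The second limit proves the claim about Benjamini–Hochberg.

Let $y\in(y_0,1)$ and $k=\lfloor ym\rfloor$. By (7),
$$
\Psi_b(A_g^k)\ge\frac{A_g(k)}{A_g(k)+\hat s(k-1)}\to\frac{\varrho(y)}{\varrho(y)+1-\alpha}>\alpha.
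$$
Hence $\mathbb P(K\ge k)\to0$.

*Step 2: a sufficient event.* Now let $0<y<y_0$ and fix $\rho$ with $\varrho(y)<\rho<\alpha$. There are $J$ and $\alpha'<\alpha$ such that $\lambda_b(v,\hat s(j-1))\le\alpha'$ whenever $j>J$ and $v\le\rho j$. It suffices to prove
$$
\mathbb P\{A_g(J)=0\text{ and }A_g(j)\le\rho j\text{ for all }j\le ym\}\to1, \tag{8}
$$
since then $p_{\lfloor ym\rfloor}\le\alpha'+o_P(1)$. By (7), we only need to treat $j\le xm$, for an $x>0$ of our choice.

*Step 3: small ranks.* Condition on a $g$ with $\bar g\le1/2$; this event has probability tending to 1. Put $\nu(t)=\mathbb E R(t,X)$. For large $m$,
$$
\mathbb E[R(t,gX)\mid g]\le m\bar\Phi(t-\theta/2)\le e(t)\nu(t),\qquad e(t):=\frac{2\,\bar\Phi(t-\theta/2)}{\pi\,\bar\Phi(t-\theta)}.
$$
The function $e$ decreases to 0. Choose $x<1/4$ with $e(\bar\Phi^{-1}(4x))\le\rho/8$.

For $2^l\le2xm$, define $u_l$ by $\nu(u_l)=2^{l+1}$. Since $\nu\ge m\bar\Phi$, we have $e(u_l)\le\rho/8$. Chebyshev's inequality gives
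$$
\mathbb P\{R(u_l,X)<2^l\}\le2C\,2^{-l},\qquad
\mathbb P\{R(u_l,gX)>\rho2^{l-1}\mid g\}\le(4C/\rho)\,2^{-l}.
$$
Outside these two events, $A_g(j)\le R(u_l,gX)\le\rho j$ for $2^{l-1}<j\le2^l$.

Fix $l_0$ with $2^{l_0}\ge J$. The probabilities for $l\ge l_0$ sum to $O(2^{-l_0})$, uniformly in $m$. Moreover $u_{l_0}\to\infty$, so
$$
\mathbb P\{R(u_{l_0},gX)>0\mid g\}\le2^{l_0+1}e(u_{l_0})\to0 .
$$
Outside this event as well, $A_g(j)=0$ for all $j\le2^{l_0}$. The event in (8) thus fails with probability at most $O(2^{-l_0})+o(1)$. Letting $l_0\to\infty$ proves (8). ∎
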